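# The Gaussian Cognitive Interference Channel at Low SNR: Wideband Capacity for Nonnegative Gains and a Failure of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rini, Tuninetti and Devroye approximated the capacity region of the Gaussian cognitive interference channel to within a factor two, a guarantee intended for low SNR. We ask for the exact first-order region at low SNR, that is, the wideband capacity region, and whether Gaussian inputs attain it. Let $b>1$ be the cross gain at the primary receiver and $a\in\mathbb C$ the cross gain at the cognitive receiver. We determine the wideband region for every real $a\ge0$ and all powers, and also for a set of complex gains that contains the ellipse $|a|+|a-1/b|\le1$. For these channels the same formula gives the ordinary capacity region to within a factor $1+\mathrm{SNR}$. The main converse uses a two-parameter family of auxiliary receivers. For every $a$, the formula is also the wideband limit of the Rini–Tuninetti–Devroye inner bound with jointly proper Gaussian variables, even with power control. Nevertheless it is not always the capacity. If $|a|=1$ and $\mathrm{Re}\{a\}<1/b$, then for all positive powers a dirty paper code built on on-off signals achieves wideband rates outside it.

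## I. Introduction

In the *Gaussian cognitive interference channel* (G-CIFC) [2], two transmitter-receiver pairs interfere with each other, and the *cognitive* transmitter knows in advance the message of the *primary* one. In standard form the channel has a complex cross gain $a$ at the cognitive receiver and a cross gain $b\ge0$ at the primary receiver. For $b>1$ its capacity region is open.

For Gaussian multiple access, broadcast and interference channels, the first-order behavior at low SNR is simple: time division with Gaussian inputs is optimal. For the G-CIFC, Rini, Tuninetti and Devroye [1] proved that time division is within a factor two of capacity, and offered this as a guarantee at low SNR. We ask what lies inside this factor. What is the exact first-order region, and do Gaussian inputs attain it?

### A. Past work

**Capacity results.** The capacity region is known in "weak interference", $b\le1$ [3], [4]. For $b>1$ it is known in "very strong interference" [5], in the "primary decodes cognitive" regime [1], in a regime that combines these two [6], and for some channels with $a=0$ [1], [7], [8].

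**Inner and outer bounds.** The inner bound of [10], restated in [1, Cor. IV.1], contains the earlier ones. For $b>1$ the main computable outer bounds are the "strong interference" bound [9] and the bound from a broadcast channel with degraded message sets [1], [7]. Their intersection is not tight to first order, as Section VI shows.

**Wideband results.** The first-order optimality of time division on the classical channels is treated in [11], [12], [13]. On the relay channel, bursts at finite SNR are known to save energy [14]. We know of no determination of the wideband region of the G-CIFC outside the regimes in which the capacity itself is known.

**Techniques.** We use the relation between mutual information and minimum mean square error (MMSE) [15], and the concavity of mutual information in the SNR matrix [16], [17]. Earlier converses have used channel enhancement [18], integration of MMSE matrices along paths [19], and auxiliary receivers [20]. Our path is not ordered by degradedness, and a second family of receivers is needed to control it. Our on-off scheme is a binary analogue of Costa's dirty paper coding [21]. Gains from non-Gaussian inputs in other Gaussian networks were found by perturbation in [22].

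### B. Contributions

All results are for $b>1$ and positive powers $P_1,P_2$.

A) **We derive two new outer bounds.** One holds for real $a\ge1/b$ and the other for a set of complex $a$ in the unit disc. Both hold at every SNR.

B) **We determine the wideband capacity region for every real $a\ge0$.** It is the region (3) below. Time division is optimal for $0\le a\le1$, however large $b$ is. For $a>1$ it is not.

C) **We extend this result to a set of complex gains.** For all powers the set contains the ellipse $|a|+|a-1/b|\le1$, whose foci are the S-channel and the degraded channel of [1]. For the channels in B) and C) we obtain the capacity to within a factor that tends to one at low SNR.

D) **We show that Gaussian inputs can fail to first order.** With jointly proper Gaussian variables, time sharing and power control, the inner bound of [10] never leaves (3). With on-off signals it does, for all powers, if $|a|=1$ and $\mathrm{Re}\{a\}<1/b$.

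E) **We locate the transition.** Fix a phase $\phi$ of $a$ with $b\cos\phi<1$, and let $P_1/P_2\to0$. Inside the unit disc, (3) ceases to be the wideband capacity when $1-|a|$ is of order $(P_1/P_2)^{1/4}$.

We do not determine the wideband region for the remaining complex gains.

### C. Organization

Section II sets up the problem. Sections III and IV contain the outer and inner bounds, which Section V combines. Section VI gives an example and Section VII lists open questions. The longer proofs are in the Appendices.

## II. Channel model and known results

### A. Notation

- Logarithms are natural, and $\bar\alpha=1-\alpha$.
- For Hermitian matrices, $\langle A,B\rangle=\mathrm{tr}(AB)$, and $\succeq$ is the semidefinite order.
- The standard basis vectors of $\mathbb C^2$ are $e_1,e_2$, and $E=e_1e_1^T$.
- A dot denotes a derivative with respect to $t$.

### B. The wideband G-CIFC

The channel in standard form is

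$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,\tag{1}$$

with $Z_i\sim\mathcal N_{\mathbb C}(0,1)$ and average power constraints $P_1,P_2$. The messages $W_1,W_2$ are independent and uniform. The codeword $X_1^n$ is a function of both, $X_2^n$ is a function of $W_2$, and receiver $i$ wants $W_i$. We assume $b>1$ throughout. We write

$$X=(X_1,X_2)^T,\qquad h_1=(1,a),\qquad h_2=(b,1),\qquad H_i=h_i^\dagger h_i.$$

Let $\boldsymbol C(P_1,P_2)$ be the capacity region. The *wideband capacity region* is

$$\boldsymbol C_\infty(P_1,P_2)=\mathrm{closure}\bigcup_{\epsilon>0}\epsilon^{-1}\boldsymbol C(\epsilon P_1,\epsilon P_2).\tag{2}$$

The sets in the union grow as $\epsilon$ decreases. Thus (2) is both the first-order region at low SNR and the capacity region with unlimited bandwidth.

Define $\mathcal R^{(\mathrm G)}$ as the union over $\alpha\in[0,1]$ and complex $|\rho|\le1$ of the regions

$$R_1\le\alpha P_1,\tag{3a}$$

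$$R_2\le\frac{q_1+q_2}{2}+\frac12\sqrt{(q_1-q_2)^2+4|1-ab|^2(1-|\rho|^2)\bar\alpha P_1P_2},\tag{3b}$$

$$R_1+R_2\le q_2+b^2\alpha P_1,\tag{3c}$$

where

$$q_i=\langle H_i,Q\rangle,\qquad Q=\begin{bmatrix}\bar\alpha P_1&\rho\sqrt{\bar\alpha P_1P_2}\\ \rho^*\sqrt{\bar\alpha P_1P_2}&P_2\end{bmatrix}.$$

The matrix $Q^{1/2}(H_1-H_2)Q^{1/2}$ has trace $q_1-q_2$ and determinant $-|1-ab|^2\det Q\le0$. Diagonalizing it shows that the right side of (3b) equals

$$\Psi(Q)=\max_{0\preceq Q'\preceq Q}\ \langle H_1,Q'\rangle+\langle H_2,Q-Q'\rangle,\tag{4}$$

and that the maximum is attained with $Q'=ww^\dagger$ and $Q-Q'=vv^\dagger$ for some vectors $w,v$.

Taking $\rho=1$ shows that $\mathcal R^{(\mathrm G)}$ contains the *time division region* $\mathcal R^{(\mathrm{TD})}$, the union over $\alpha$ of

$$R_1\le\alpha P_1,\qquad R_2\le\big(b\sqrt{\bar\alpha P_1}+\sqrt{P_2}\big)^2.\tag{5}$$

Put $\mu_0=b^2+b\sqrt{P_2/P_1}$. The region $\mathcal R^{(\mathrm{TD})}$ is cut out by the inequalities

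$$\mu R_1+R_2\le\mu P_1+\frac{\mu}{m}P_2,\qquad m=\mu-b^2,\tag{6}$$

for $\mu\ge\mu_0$. Equality holds at the corner of (5) with $\bar\alpha=b^2P_2/(m^2P_1)$.

*Remark* II.1. If $|a|^2m\le\mu-1$, then $\mathrm{diag}(\mu,\mu/m)$ dominates both $H_1$ and $H_2$. By (4), all of $\mathcal R^{(\mathrm G)}$ then satisfies (6). In particular, $\mathcal R^{(\mathrm G)}=\mathcal R^{(\mathrm{TD})}$ when $|a|\le1$.

### C. Known results

Let $(W,V^n)$ take finitely many values, with each symbol of $V^n$ in $\mathbb C^2$. For a $2\times2$ matrix $J\succeq0$, let $Y_J^n$ be the output of the memoryless channel $J^{1/2}V+Z$ with $Z\sim\mathcal N_{\mathbb C}(0,I)$. A receiver that observes $hV$ in unit noise is equivalent to $J=h^\dagger h$. Put

$$f(J)=\tfrac1nI(V^n;Y_J^n),\qquad g(J)=\tfrac1nI(V^n;Y_J^n|W),$$

so that $(f-g)(J)=\frac1nI(W;Y_J^n)$.

Let $K$ be the second moment matrix of a symbol of $V^n$. Let $M(J)$ and $M_W(J)$ be its MMSE matrices given $Y_J^n$ and given $(Y_J^n,W)$. All such matrices are averaged over the block.

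**Lemma II.2. Mutual information as a function of the SNR matrix.**

*(i) The functions $f$ and $g$ are concave on $\{J\succeq0\}$, with continuous gradients $M$ and $M_W$.*

*(ii) We have $0\preceq M_W\preceq M\preceq K$. In the semidefinite order, $f$, $g$ and $f-g$ are nondecreasing and $M$ is nonincreasing.*

*(iii) Let $S^n$ be a function of $V^n$ that is independent of $W$, and let $\bar K$ be the averaged second moment matrix of $\mathbb E[V^n|S^n]$. Then $(f-g)(J)\le\langle J,K-\bar K\rangle$.*

*Proof:* For a finitely supported real vector observed with SNR matrix $\Sigma\succ0$, the mutual information has gradient $\frac12\mathbb E[C]$ and Hessian $-\frac12\mathbb E[C\otimes C]$ in $\Sigma$, where $C$ is the posterior covariance [17, Lemma 4]. Applying this to the real and imaginary parts of $V^n$ gives (i) for $J\succ0$. All four functions are continuous on the closed cone. Hence tangent inequalities and the chain rule along paths extend to singular $J$, by passing to the limit from $J+\delta I$.

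Part (ii) is data processing. Part (iii) follows from $I(W;Y_J^n)\le I(V^n;Y_J^n|S^n)$, since mutual information is at most the received signal variance. ■

Now take codes that achieve $(R_1,R_2)$, with $W=W_1$, $V=X$ and $S=X_2$. Pass to a subsequence along which $K$ converges, and call the limit $K$ too, so that $K_{ii}\le P_i$. Fano's inequality gives

$$R_1\le(f-g)(H_1)+o(1),\qquad R_2\le g(H_2)+o(1).\tag{7}$$

We also have the linearized "strong interference" bound of [9]:

$$K\succeq R_1E,\qquad R_1+R_2\le\langle H_2,K\rangle.\tag{8}$$

The first part follows from (iii), because $K-\bar K$ is a multiple of $E$. For the second, $b>1$ gives $I(W_1;Y_1^n|W_2)\le I(W_1;Y_2^n|W_2)$, and so $R_1+R_2\le f(H_2)+o(1)$.

## III. Outer bounds

### A. A continuum of auxiliary receivers

The following inequality is the core of the paper. Its only structural assumption is that one linear combination of the two received signals does not depend on the cognitive message.

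**Theorem III.1. Energy inequality.** *Let $b>1$ and $1/b\le\zeta<1$. Let $(W,V_1^n,V_2^n)$ take finitely many values, with $V_1^n,V_2^n\in\mathbb C^n$, and suppose that $bV_1^n-V_2^n$ is independent of $W$. Then, for independent standard complex Gaussian noise $Z^n$,*

$$\frac{b^2-2b\zeta+1}{1-\zeta^2}\,I(W;V_1^n+Z^n)+I(V_2^n;V_2^n+Z^n|W)\le\mathbb E\|V_2^n\|^2+\frac{\mathbb E\|V_1^n-\zeta V_2^n\|^2}{1-\zeta^2}.\tag{9}$$

*Proof:* See Appendix A. ■

The proof turns receiver 1 continuously toward the combination that is independent of $W$. At each position, concavity bounds the rate at receiver 2 by a tangent plane. The average of these bounds is then estimated through attenuated copies of the moving receiver.

**Corollary III.2. Outer bound for $a\ge1/b$.** *Let $a\ge1/b$ be real, and let $(R_1,R_2)$ be achievable, with $K$ as in (8). Then*

$$R_2\le\langle\Lambda,K-R_1E\rangle\tag{10}$$

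*for every real symmetric $\Lambda$ with $\Lambda\succeq H_1$, $\Lambda\succeq H_2$ and $\Lambda_{12}\le0$.*

*Proof:* By continuity we may assume $\Lambda\succ H_1$ and $\Lambda\succ H_2$. Give real row vectors the inner product $u\Lambda^{-1}v^T$, so that $h_1$ and $h_2$ have norm less than one. Choose $c>1$ such that $ch_2$ has norm one, and let $\zeta<1$ be the inner product of $h_1$ and $ch_2$.

The entries of $\Lambda^{-1}$ are nonnegative, and $h_1=h_2/b+(a-1/b)(0,1)$. Hence $\zeta\ge1/(cb)$. The vector $x=(h_1-\zeta ch_2)/\sqrt{1-\zeta^2}$ is orthogonal to $ch_2$ and has norm at most one. Therefore

$$\Lambda':=c^2H_2+x^Tx\preceq\Lambda.$$

Apply Theorem III.1 with $cb$ in place of $b$, $V_1=h_1X$ and $V_2=ch_2X$. This is allowed because $cbV_1-V_2=c(ab-1)X_2$. The coefficient on the left of (9) is $\Lambda'_{11}$, and the right side is $n\langle\Lambda',K\rangle$. Since $g(H_2)\le g(c^2H_2)$, (7) yields $R_2\le\langle\Lambda',K-R_1E\rangle$. By (8), this implies (10). ■

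### B. Three auxiliary receivers

For $\mu>b^2$ and $m=\mu-b^2$, put

$$\tilde X=X_1-\frac bmX_2,\qquad S=\frac\mu mX_2,\qquad\zeta=\frac{b+am}{\mu}.$$

In these coordinates the channel and the cost in (6) become

$$Y_1=\tilde X+\zeta S+Z_1,\quad Y_2=b\tilde X+S+Z_2,\quad\mu|X_1|^2+\frac\mu m|X_2|^2=|b\tilde X+S|^2+m|\tilde X|^2.\tag{11}$$

**Theorem III.3. Outer bound for complex gains.** *If $\mu>b^2$ and*

$$|1-ab|\le(1-|a|)\sqrt\mu,\tag{12}$$

*then every achievable pair satisfies (6).*

*Proof:* Note that (12) forces $|a|\le1$. Use Lemma II.2 with $V=(\tilde X,S)^T$ and the matrices

$$A_1=\begin{bmatrix}1&\zeta\\ \zeta^*&\frac{1+|a|m}{\mu}\end{bmatrix},\quad A_2=\begin{bmatrix}\mu-|a|m&b\\ b&1\end{bmatrix},\quad A_0=\frac{m}{\mu-1}\begin{bmatrix}|a|&a\\ a^*&|a|\end{bmatrix}.$$

They satisfy $\mu A_1=A_2+(\mu-1)A_0$. The matrix $A_2$ dominates that of receiver 2, and $A_0\succeq0$. Hence $A_1\succeq0$. Since $A_1$ has the same first row as the rank-one matrix of receiver 1, it dominates that matrix.

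The matrix $A_2-A_1=(\mu-1)(A_1-A_0)$ has positive diagonal and determinant

$$\mu^{-2}m(\mu-1)\big[\mu(1-|a|)^2-|1-ab|^2\big]\ge0.$$

Thus $A_0\preceq A_1$. Up to $o(1)$ terms,

$$\begin{aligned}\mu R_1+R_2&\le\mu f(A_1)-\mu g(A_1)+g(A_2)\\&\le\mu f(A_1)-(\mu-1)g(A_0)\\&\le f(A_1)+(\mu-1)\big[f(A_1)-f(A_0)\big]+|a|mK_{11}\\&\le\langle A_2,K\rangle+|a|mK_{11}.\end{aligned}$$

The first line uses (7) and monotonicity, the second the concavity of $g$, the third Lemma II.2(iii), and the fourth $\nabla f\preceq K$. The last line is the average of the cost in (11). ■

## IV. Inner bounds

### A. Gaussian inputs

*Motivation: meet the outer bounds to first order.*

Let

$$\mathsf{snr}=\max\big\{(\sqrt{P_1}+|a|\sqrt{P_2})^2,\ (b\sqrt{P_1}+\sqrt{P_2})^2\big\}.$$

**Theorem IV.1.** *For every $a\in\mathbb C$, Gaussian inputs with time sharing achieve $\mathcal R^{(\mathrm G)}/(1+\mathsf{snr})$.*

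*Proof:* Take $w,v$ as after (4), and put $p=\alpha P_1$. Split the block into two halves and double the power in each.

In the first half, send a private part of $W_2$ on the beam $v$, at rate $\frac12\log(1+2|h_2v|^2)$.

In the second half, send the rest of $W_2$, of rate $R_{2c}$, on the beam $w$, and superpose $W_1$ from transmitter 1. Both receivers decode both codewords. This is the scheme of [5], called (D) in [1]. It succeeds if

$$R_1\le\tfrac12\log(1+2p),\qquad R_1+R_{2c}\le\tfrac12\log\big(1+2\min\{|h_1w|^2+p,\ |h_2w|^2+b^2p\}\big).$$

Each bound has the form $\frac12\log(1+2x)$ with $x\le\mathsf{snr}$, and $\frac12\log(1+2x)\ge x/(1+x)$. Since $\Psi(Q)=|h_1w|^2+|h_2v|^2$ and $q_2=|h_2w|^2+|h_2v|^2$, the claim follows. ■

No choice of jointly proper Gaussian variables in the general inner bound does better, even in bursts at high SNR.

**Theorem IV.2.** *For every $a\in\mathbb C$, the inner bound [1, Cor. IV.1] with jointly proper Gaussian inputs and auxiliary variables lies in $\mathcal R^{(\mathrm G)}$. This remains true with time or frequency sharing, power control and any bandwidth.*

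*Proof:* See Appendix C. ■

### B. On-off dirty paper coding

*Motivation: cross the line (6).*

**Theorem IV.3.** *Let $\mu>b^2$ and $\zeta=(b+am)/\mu$, and suppose that*

$$2\big(|\zeta|^2-b\,\mathrm{Re}\{\zeta\}\big)\ \ge\ (1+\mathrm e\sqrt\mu)(1-|\zeta|^2)\ >\ 0.\tag{13}$$

*Then there are powers and an achievable rate pair that violate (6).*

*Proof:* Put $A^2=1/(1-|\zeta|^2)$ and $x=2|\zeta|^2A^2$, so that $2A^2=x+2$. Fix $k>0$ and let $\epsilon$ be small. In the coordinates (11) take

$$\tilde X=\zeta AU,\qquad S=AB,\qquad\mathbb P[U=i,B=j]\propto(k\epsilon)^i\epsilon^j\mathrm e^{xij},\quad i,j\in\{0,1\}.$$

Scheme (E) of [1, eq. (26)] achieves the region

$$R_1\le I(U;Y_1)-I(U;B),\quad R_2\le I(U;B)+I(B;Y_2|U),\quad R_1+R_2\le I(U,B;Y_2).\tag{14}$$

Here $Y_1=\zeta A(U+B)+Z_1$. The only factor of its likelihood that couples $U$ and $B$ is $\mathrm e^{-xUB}$, and the prior cancels it. So $U$ and $B$ are independent given $Y_1$, and the first bound in (14) equals $I(U;Y_1|B)$.

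For a Bernoulli($\pi$) variable $T$ and a fixed amplitude $r$,

$$I(T;rT+Z)=\pi|r|^2-D(P_{rT+Z}\|P_Z)=\pi|r|^2-\tfrac12\pi^2(\mathrm e^{2|r|^2}-1)+O(\pi^3).$$

This follows from $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3$ for $u\ge-1$, because the Gaussian likelihood ratio has all moments. Hence

$$\begin{aligned}I(U;Y_1|B)&=|\zeta|^2A^2\,\mathbb E[U]-\tfrac12k^2\epsilon^2(\mathrm e^x-1)+O(\epsilon^3),\\ I(B;Y_2|U)&=A^2\,\mathbb E[B]-\tfrac12\epsilon^2(\mathrm e^{x+2}-1)+O(\epsilon^3).\end{aligned}$$

Next write $I(U;B)=\sum P_UP_B\,\psi\big(P_{UB}/(P_UP_B)\big)$ with $\psi(u)=u\log u-u+1\ge0$. Keeping only the term $U=B=1$ gives

$$I(U;B)\ge k\epsilon^2(x\mathrm e^x-\mathrm e^x+1)+O(\epsilon^3).$$

Let $R_1$ and $R_2$ equal the first two bounds in (14). Their sum is $\epsilon A^2(1+k|\zeta|^2)+O(\epsilon^2)$, whereas $I(U,B;Y_2)=\epsilon A^2(1+kb^2|\zeta|^2)+O(\epsilon^2)$. Since $b>1$ and $\zeta\ne0$, the third bound holds for small $\epsilon$.

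By (11), the mean cost is

$$\mu|\zeta|^2A^2\,\mathbb E[U]+A^2\,\mathbb E[B]+2bA^2\,\mathrm{Re}\{\zeta\}\,k\epsilon^2\mathrm e^x+O(\epsilon^3).$$

Therefore $\mu R_1+R_2$ exceeds the cost by at least

$$\epsilon^2\Big[k\Gamma-\tfrac12\mu k^2(\mathrm e^x-1)-\tfrac12(\mathrm e^{x+2}-1)\Big]+O(\epsilon^3),\tag{15}$$

where $\Gamma=\mathrm e^x\big[2A^2(|\zeta|^2-b\,\mathrm{Re}\{\zeta\})-1\big]+1$. By (13), $\Gamma>\sqrt\mu\,\mathrm e^{x+1}$. The bracket in (15) is thus positive for $k=\mathrm e/\sqrt\mu$. ■

*Remark* IV.4. Pre-coding makes the pulses of the two users coincide far more often than independent pulses would. The cognitive codeword then tells the primary receiver where some of its own pulses are. If $\mathrm{Re}\{\zeta\}<0$, coinciding pulses also partly cancel at the cognitive antenna, which saves energy.

## V. New capacity results

We need a dual description of $\mathcal R^{(\mathrm G)}$.

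**Lemma V.1.** *Let $a\in\mathbb C$ and $R_1,R_2\ge0$. Suppose that a Hermitian matrix $K$ with $K_{ii}\le P_i$ satisfies (8), and satisfies (10) for every $\Lambda$ listed there. Then $(R_1,R_2)\in\mathcal R^{(\mathrm G)}$.*

*Proof:* See Appendix B. ■

### A. The wideband capacity region

**Theorem V.2. Wideband capacity.** *Let $b>1$ and $P_1,P_2>0$. Suppose that $a$ is real and nonnegative, or that $a\in\mathbb C$ satisfies*

$$|1-ab|\le(1-|a|)\sqrt{b^2+b\sqrt{P_2/P_1}}.\tag{16}$$

*Then $\boldsymbol C_\infty=\mathcal R^{(\mathrm G)}$, and*

$$\frac{1}{1+\mathsf{snr}}\,\mathcal R^{(\mathrm G)}\subseteq\boldsymbol C\subseteq\mathcal R^{(\mathrm G)}.\tag{17}$$

*Condition (16) holds for all powers if $|a|+|a-1/b|\le1$.*

*Proof:* The last statement is immediate. The first inclusion in (17) is Theorem IV.1.

Under (16), Theorem III.3 applies to every $\mu\ge\mu_0$, so $\boldsymbol C\subseteq\mathcal R^{(\mathrm{TD})}\subseteq\mathcal R^{(\mathrm G)}$. This covers $0\le a\le1/b$. For $a\ge1/b$, the second inclusion follows from (8), Corollary III.2 and Lemma V.1.

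Finally, scale both powers by $\epsilon$. This preserves the hypotheses and scales both $\mathcal R^{(\mathrm G)}$ and $\mathsf{snr}$ by $\epsilon$. Letting $\epsilon\to0$ in (17) gives $\boldsymbol C_\infty=\mathcal R^{(\mathrm G)}$. ■

*Remark* V.3. For $0\le a\le1$ the region is (5). The "weak interference" capacity [3], [4] has the same limit (5) when $b\le1$, so the wideband region is now known for all $a,b\ge0$. For $a>1$ and $b>1$, the largest $R_2$ at $R_1=P_1$ is

$$\min\{a^2P_2,\ P_2+(b^2-1)P_1\},$$

which exceeds the time division value $P_2$.

### B. Where Gaussian inputs fail

**Theorem V.4. First-order suboptimality of Gaussian inputs.** *Let $b>1$ and $P_1,P_2>0$. If some $\mu>\mu_0$ satisfies (13) and $|a|^2m\le\mu-1$, then $\boldsymbol C_\infty$ strictly contains $\mathcal R^{(\mathrm G)}$. This is the case for all $P_1,P_2>0$ when*

$$|a|=1\quad\text{and}\quad\mathrm{Re}\{a\}<1/b.$$

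*Proof:* By Remark II.1, $\mathcal R^{(\mathrm G)}$ satisfies (6) for this $\mu$. Run the scheme of Theorem IV.3, with its parameters fixed, on a band of width $\delta$. For small $\delta$ the remaining powers $P_1',P_2'$ are positive and satisfy $\mu>b^2+b\sqrt{P_2'/P_1'}$. Time division with these powers on the rest of the spectrum can therefore meet (6) with equality. The total rate pair lies in $\boldsymbol C_\infty$ and violates (6).

Now let $|a|=1$ and $\mathrm{Re}\{a\}<1/b$. Then $|a|^2m<\mu-1$. The number $\zeta=\frac m\mu a+\frac{b^2}\mu\cdot\frac1b$ is a proper convex combination of $a$ and $1/b$, so $|\zeta|<1$. Also $\zeta=a+O(1/\mu)$. As $\mu\to\infty$, the left side of (13) tends to $2(1-b\,\mathrm{Re}\{a\})>0$, while the middle term is $O(\mu^{-1/2})$. ■

For example, the gains $a=1$ and $a=-1$ have the same region $\mathcal R^{(\mathrm G)}$. It is the wideband capacity of the first channel and not of the second. The inequalities just verified are strict, so for fixed powers the failure persists on an open set of gains around the arc.

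**Corollary V.5. Width of the transition.** *Fix $b>1$ and $\phi$ with $b\cos\phi<1$. Let $a=r\mathrm e^{\mathrm j\phi}$ with $0\le r\le1$, and put $\lambda=\big(P_1/(b^2P_2)\big)^{1/4}$. For all sufficiently small $\lambda$:*

- *if $1-r\ge(1+b)\lambda$, then $\boldsymbol C_\infty=\mathcal R^{(\mathrm G)}$;*
- *if $1-r\le\frac13(1-b\cos\phi)\lambda$, then $\boldsymbol C_\infty\ne\mathcal R^{(\mathrm G)}$.*

*Proof:* We have $\mu_0=b^2+\lambda^{-2}$ and $|1-ab|\le1+b$, so the first condition implies (16).

For the second, take $\mu=\mu_0+1$. Then $\zeta=a+O(\lambda^2)$ and $0<1-|\zeta|^2\le2(1-r)+O(\lambda^2)$. Uniformly in $r$, the left side of (13) is $2(1-b\cos\phi)+O(\lambda)$, and the middle term is at most $\frac{2\mathrm e}{3}(1-b\cos\phi)+O(\lambda)$. Since $\mathrm e<3$, Theorem V.4 applies. ■

For negative real $a$, the two thresholds differ by a factor of three.

## VI. Numerical results

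Table I lists the largest wideband primary rate for $b=2$ and $P_1=P_2=1$.

The first row is the wideband limit of the "strong interference" outer bound. For $a=1$ and $a=3/2$ the broadcast bounds do not lower these entries, since fully cooperating transmitters reach them by time sharing on the beam $(1,1)^T$. The other rows evaluate (3). At $a=1$ and $R_1=3/4$, the intersection of the earlier bounds exceeds the true primary rate by 56%.

TABLE I. LARGEST $R_2$ FOR $b=2$ AND $P_1=P_2=1$

| | $R_1=0$ | $R_1=3/4$ | $R_1=1$ |
|---|---|---|---|
| "Strong interference" outer bound | 9 | 6.25 | 4 |
| Wideband capacity, $a=3/2$ | 9 | 4.27 | 2.25 |
| Wideband capacity, $0\le a\le1$ | 9 | 4 | 1 |

## VII. Conclusion and future work

We determined the wideband capacity region of the G-CIFC for all nonnegative gains and for the complex gains in (16). We also showed that the formula does not extend to all phases, because on-off dirty paper coding can be more energy efficient than every jointly proper Gaussian evaluation of the inner bound of [10].

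The wideband region is open for the other complex gains. We have shown that the on-off gain is positive, but have not estimated how large it can be. It would also be interesting to know whether (3) is the wideband capacity on the whole half-plane $\mathrm{Re}\{a\}\ge1/b$. This would make the condition of Theorem V.4 sharp on the unit circle.

## Appendix A: Proof of Theorem III.1

By continuity in $\zeta$ we may assume $\zeta>1/b$. Put

$$\eta=\sqrt{1-\zeta^2},\qquad m=\frac{(b\zeta-1)^2}{\eta^2}>0,\qquad\mu=b^2+m=\frac{b^2-2b\zeta+1}{\eta^2}.$$

We use Lemma II.2 with $V=\big(V_2,\ (V_1-\zeta V_2)/\eta\big)^T$ and $S=bV_1-V_2$. Then

$$V_1=y^TV,\qquad V_2=e_1^TV,\qquad S=d^TV,\qquad\text{where } y=(\zeta,\eta)^T,\ \ d=by-e_1.$$

In this notation (9) reads

$$\mu(f-g)(yy^T)+g(E)\le K_{11}+K_{22}.\tag{18}$$

The vector $\xi=\big(b,\ (1-b\zeta)/\eta\big)^T$ satisfies $d^T\xi=0$ and $y^T\xi=1$. Given $S^n$, the symbols of $V^n$ vary only along $\xi$. Hence, for some $p\ge0$,

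$$K-\bar K=p\,\xi\xi^T,\qquad K_{22}=\bar K_{22}+mp.\tag{19}$$

*Step 1: a path of receivers.* Let $\kappa=b/(\mu\eta)$ and $z_0=\zeta/\eta-\kappa$. For $t\in[0,1]$ put

$$z_t=z_0+\kappa t,\qquad y_t=(z_t,1)^T,\qquad N_t=z_t^2+t,\qquad J_t=y_ty_t^T/N_t.$$

Then $J_1=yy^T$. The vector $d$ is proportional to $(z_*,1)^T$, where $z_*=(\zeta-1/b)/\eta$. Since $\zeta>1/b$ and $\mu>b^2$, we have $0<z_*<z_0$.

Write $\tau=1-t$. Direct expansion gives $\mu\eta\,y_t=\mu y-\tau be_1$ and $\mu^2\eta^2N_t=(\mu-\tau)(\mu-\tau b^2)$. Consequently

$$(\mu-\tau)J_t=\mu\,yy^T-\tau E+\sigma_t\,dd^T,\qquad\sigma_t=\frac{\mu\tau}{\mu-\tau b^2}.\tag{20}$$

Differentiating (20), we obtain for $\varphi\in\{f,g\}$

$$\frac{\mathrm d}{\mathrm dt}\big[(\mu-\tau)\varphi(J_t)\big]=\varphi(J_t)+\langle\nabla\varphi(J_t),E-J_t\rangle+\dot\sigma_t\,d^T\nabla\varphi(J_t)\,d.$$

For $\varphi=g$, the first two terms sum to at least $g(E)$, by concavity. Moreover $\dot\sigma_t\le0$ and $\nabla f\succeq\nabla g$. Thus

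$$\frac{\mathrm d}{\mathrm dt}\big[(\mu-\tau)(f-g)(J_t)\big]\le T(t)-g(E),\qquad T(t):=f(J_t)+\langle M(J_t),E-J_t\rangle.$$

By (20), $(\mu-1)\,\xi^TJ_0\,\xi=\mu-b^2=m$. Lemma II.2(iii) and (19) then give $(\mu-1)(f-g)(J_0)\le mp$. Integrating over $t$,

$$\mu(f-g)(yy^T)+g(E)\le\int_0^1T(t)\,\mathrm dt+mp.\tag{21}$$

The right side no longer involves $W$.

*Step 2: integration by parts.* The function $D(J)=\langle K,J\rangle-f(J)$ is nonnegative and convex. Its gradient $G(J)=K-M(J)$ is the averaged second moment matrix of $\mathbb E[V^n|Y_J^n]$. It is positive semidefinite and nondecreasing in $J$. With $G_t=G(J_t)$,

$$T(t)=K_{11}-D(J_t)+\langle G_t,J_t-E\rangle,\qquad\int_0^1D(J_t)\,\mathrm dt=D(J_1)-\int_0^1t\,\langle G_t,\dot J_t\rangle\,\mathrm dt.$$

Put $u_t=(t,-z_t)^T$ and

$$U_t=e_2e_2^T-t(J_t-E)=\frac{u_tu_t^T}{N_t}\succeq0,\qquad\Phi(r)=\int_r^1\langle\dot U_t,G_t\rangle\,\mathrm dt.$$

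Then $\int_0^1T(t)\,\mathrm dt=K_{11}-D(J_1)-\Phi(0)$. In view of (19) and (21), inequality (18) will follow from

$$\bar K_{22}+\Phi(0)\ge0.\tag{22}$$

*Step 3: attenuated receivers.* The matrices $G_t$ need not be monotone in $t$, so we compare them with a family that is. Fix $r\in[0,1]$ and $z$ with $0<z\le z_r$. For $t\in[r,1]$ let

$$J_t^z=\frac{N_t}{(zz_t+t)^2}\begin{bmatrix}z^2&z\\ z&1\end{bmatrix}.$$

The scalar factor decreases in $t$, because

$$2N_t(\kappa z+1)-\dot N_t(zz_t+t)=z_0(2z_t-z)+\kappa zt+t>0.$$

Hence $G(J_t^z)$ is continuous and nonincreasing in $t$.

Put

$$\rho_t=\frac{z_t-z}{zz_t+t}\ge0,\qquad\gamma_t=\frac{1+z_0\rho_t}{N_t}>0,\qquad\Delta_t=y_tu_t^T+u_ty_t^T-\rho_tu_tu_t^T.$$

One checks coordinatewise that

$$\frac{N_t}{zz_t+t}\,(z,1)^T=y_t-\rho_tu_t,\qquad N_t\,\dot u_t=z_0\,y_t+(1+\kappa z_t)\,u_t.$$

These two identities give, respectively,

$$J_t-J_t^z=\frac{\rho_t}{N_t}\Delta_t,\qquad\dot U_t-\gamma_tU_t=\frac{z_0}{N_t^2}\Delta_t.\tag{23}$$

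Convexity of $D$ gives $\langle G_t-G(J_t^z),J_t-J_t^z\rangle\ge0$. By the first part of (23), $\langle\Delta_t,G_t\rangle\ge\langle\Delta_t,G(J_t^z)\rangle$. This also holds when $\rho_t=0$, since then $J_t^z=J_t$.

Let $\omega_t=\exp(-\int_r^t\gamma_s\,\mathrm ds)$. By the second part of (23), the derivative of $\omega_tU_t$ is a positive multiple of $\Delta_t$. Therefore

$$\int_r^1\Big\langle\frac{\mathrm d(\omega_tU_t)}{\mathrm dt},G_t\Big\rangle\mathrm dt\ \ge\ \int_r^1\Big\langle\frac{\mathrm d(\omega_tU_t)}{\mathrm dt},G(J_t^z)\Big\rangle\mathrm dt\ \ge\ -\langle U_r,G(J_r^z)\rangle.$$

The last step is a Stieltjes integration by parts. The boundary term at $t=1$ and the remaining integral are nonnegative, because $\omega_tU_t\succeq0$ and $G(J_t^z)$ is positive semidefinite and nonincreasing.

Define $L(t)=\langle U_t,G_t\rangle+\Phi(t)$, which does not depend on $r$ or $z$. The integrand on the far left equals $-\frac{\mathrm d}{\mathrm dt}[\omega_t\Phi(t)]-\omega_t\gamma_tL(t)$. We have thus shown

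$$\langle U_r,G(J_r^z)\rangle+\Phi(r)\ \ge\ \int_r^1\omega_t\gamma_tL(t)\,\mathrm dt.\tag{24}$$

*Step 4: two choices of $z$.* First take $z=z_r$. Then $J_r^z=J_r$, and the left side of (24) is $L(r)$. Since $N_t$ and $zz_t+t$ are at least $z_0^2$, the kernel $\omega_t\gamma_t$ is bounded by a constant $c$ that does not depend on $r$. The negative part of the continuous function $L$ therefore satisfies $L^-(r)\le c\int_r^1L^-(t)\,\mathrm dt$ for all $r$. By Gronwall's inequality, $L\ge0$ on $[0,1]$.

Now take $r=0$ and $z=z_*$. The right side of (24) is nonnegative, and $U_0=e_2e_2^T$. The matrix $J_0^{z_*}$ is a multiple of $dd^T$, so this receiver observes only a noisy version of $S^n$. Hence $G(J_0^{z_*})\preceq\bar K$, and (24) gives (22). ■

## Appendix B: Proof of Lemma V.1

Let $\mathcal K$ be the set of $(R_1,R_2,P_1,P_2)\in\mathbb R_+^4$ with $(R_1,R_2)\in\mathcal R^{(\mathrm G)}$. By (4), $\Psi$ is homogeneous and superadditive, so $\mathcal K$ is a closed convex cone. It suffices to show that the given point satisfies every inequality

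$$\mu_1R_1+\mu_2R_2\le\nu_1P_1+\nu_2P_2$$

that is valid on $\mathcal K$.

Necessarily $\nu_i\ge0$. We may assume $\mu_i\ge0$, since rates can be lowered within $\mathcal K$. The point $(1,0,1,0)\in\mathcal K$ gives $\mu_1\le\nu_1$. As $R_1\le K_{11}\le P_1$, this settles the case $\mu_2=0$.

Let $\mu_2=1$ and $\Lambda_0=\mathrm{diag}(\nu_1,\nu_2)$. The points of $\mathcal K$ with $\alpha=0$ and $R_2=q_2$ show that $\Lambda_0\succeq H_2$. Put

$$\theta=1-\frac{\nu_1-\mu_1}{b^2-1}\le1,\qquad\tilde K=K-R_1E\succeq0.$$

It is enough to prove

$$R_2\le\langle\Lambda_0,\tilde K\rangle+(1-\theta)(b^2-1)R_1,\tag{25}$$

because the right side equals $\langle\Lambda_0,K\rangle-\mu_1R_1$. The sum-rate bound in (8) reads

$$R_2\le\langle H_2,\tilde K\rangle+(b^2-1)R_1,\tag{26}$$

which implies (25) when $\theta\le0$.

Suppose that $\theta>0$. For any $w$ with $\Delta=|h_1w|^2-|h_2w|^2\ge0$, the cone contains the point with $Q=ww^\dagger$, cognitive rate $\alpha P_1=\Delta/(b^2-1)$ and primary rate $|h_1w|^2$. Testing the inequality at this point gives

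$$w^\dagger\Lambda_0w\ge|h_2w|^2+\theta\Delta.$$

For $\Delta<0$ the same bound follows from $\Lambda_0\succeq H_2$. Hence $\Lambda=H_2+(\Lambda_0-H_2)/\theta$ dominates both $H_1$ and $H_2$. It is real, and $\Lambda_{12}=b(1-1/\theta)\le0$. Adding $\theta$ times (10) to $1-\theta$ times (26) gives (25). ■

## Appendix C: Proof of Theorem IV.2

Since $\mathcal K$ is a convex cone, it suffices to treat one jointly proper Gaussian distribution. Let $K$ be its input second moment matrix. We verify the hypotheses of Lemma V.1.

*Step 1: three consequences of the inner bound.* In this step, the labels (19b)–(19k) refer to [1]. In the notation used there, let

$$T=U_{2c},\qquad U=(T,U_{1c}),\qquad V=(U,U_{1pb}),\qquad V'=(X_2,U_{2pb}).$$

Inequalities (19b) and (19j) give

$$R_1\le R:=I(V;Y_1|T)-I(V;X_2|T).$$

Inequalities (19c), (19f) and (19i) give

$$R_1+R_2\le I(V;Y_1)+I(V';Y_2|U)-I(V;V'|U)\le I(V;Y_1)+I(X;Y_2|V).\tag{27}$$

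Inequalities (19c), (19d) and (19k) give

$$R_1+R_2\le I(U,V';Y_2)+I(V;Y_1|U)-I(V;V'|U)\le I(U,V';Y_2)+I(X;Y_1|U,V').$$

As $V'$ contains $X_2$ and $b>1$, the last expression is at most $I(X;Y_2)\le\langle H_2,K\rangle$.

*Step 2: an estimation bound.* Let $K_T=\mathrm{Cov}(X|T)$, $N=1+\langle H_1,K_T\rangle$ and $M=\mathrm{Cov}(X|V,Y_1)$. We claim that

$$M\preceq N(K_T-RE).\tag{28}$$

Condition on $T$ throughout this step. By scaling and continuity, it suffices to show that

$$\mathrm{Var}(F|V,Y_1)\le N\big(\mathrm{Var}(F)-R\big)\qquad\text{for every } F=X_1+cX_2,\ c\in\mathbb C.$$

Let $S$ be $X_2$ centered and scaled to unit variance. If $X_2$ is constant, let $S$ be an independent standard Gaussian variable. Up to constants,

$$F=X'+\ell S,\qquad Y_1=X'+hS+Z_1,$$

where $X'$ is independent of $S$ and has variance $p$. Thus $N=1+p+|h|^2$.

Put $\beta=p/(1+p)$. Given $Y_1$, Costa's variable $X'+\beta hS$ and $S$ are independent, with variances $\beta$ and $\sigma^2=(1+p)/N$. Let

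$$\sigma_V^2=\mathrm{Var}(S|V,Y_1),\qquad\delta=I(V;S|Y_1)=\log(\sigma^2/\sigma_V^2),\qquad k=\mathrm{Var}(F|S,V,Y_1).$$

Here $\sigma_V>0$, since otherwise $R=-\infty$. We have

$$R=I(V;Y_1|S)-\delta=\log(1+p)+\log(1-k)-\delta.$$

Using $p-\log(1+p)\ge p^2/(2+2p)$, we get

$$\mathrm{Var}(F)-R\ \ge\ k+\delta+|\ell|^2+\frac{p^2}{2(1+p)}.\tag{29}$$

Let $\chi=\mathrm{Cov}(X'+\beta hS,\,S\,|\,V,Y_1)/\sigma_V$. The rank-one matrix generated by $(\chi,\sigma_V)^T$ is dominated by the covariance of this pair given $(V,Y_1)$, and hence by $\mathrm{diag}(\beta,\sigma^2)$. So $|\chi|^2\le\beta(1-\sigma_V^2/\sigma^2)\le\beta\delta$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathrm{Var}(F|V,Y_1)&=k+|\chi+(\ell-\beta h)\sigma_V|^2\\&\le k+\big(\sqrt{\beta\delta}+|\ell|\sigma+\beta|h|\sigma\big)^2\\&\le k+\Big(\delta+|\ell|^2+\frac{p^2}{2(1+p)}\Big)\Big(\beta+\sigma^2+\frac{2|h|^2\sigma^2}{1+p}\Big).\end{aligned}$$

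The last factor equals $1+\beta+|h|^2/N\le N$. Together with (29), this proves (28). In particular $K\succeq K_T\succeq R_1E$, so (8) holds.

*Step 3: inequality (10).* Let $\Lambda$ dominate $H_1$ and $H_2$, and put $v=\langle\Lambda-H_1,K-R_1E\rangle\ge0$. With $K_V=\mathrm{Cov}(X|V)$, the Gaussian conditioning formula gives $M\succeq K_V/(1+\langle H_1,K_V\rangle)$. Hence, by (28),

$$\begin{aligned}I(X;Y_2|V)-I(X;Y_1|V)&\le\log\big(1+\langle\Lambda-H_1,M\rangle\big)\le\log(1+Nv)\\&\le v+\log N-1+1/N\\&\le v+N-1-\log N.\end{aligned}$$

The second line uses $\log(v+1/N)\le v+1/N-1$, and the third uses $2\log N\le N-1/N$.

The function $x-\log(1+x)$ is increasing and $K_T\preceq K$, so $N-1-\log N\le\langle H_1,K\rangle-I(X;Y_1)$. Substituting in (27) gives $R_1+R_2\le\langle H_1,K\rangle+v$, which is (10). ■
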